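\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{Low rank approximation with explicit error correcting codes beyond the square-root bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized algorithms for low rank approximation multiply an $m\times n$ input by a sampling matrix. The simplest structured choice is a fixed code matrix whose rows receive random signs. Such a matrix is a subspace embedding only if the code has the restricted isometry property, so the known guarantees for explicit codes need nearly $k^2$ samples for rank $k$. We show that this bottleneck can be avoided.

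The results are as follows.
(i) An explicit code with random signs gives a $(1+\eps)$ optimal rank-$k$ approximation from $(k/\eps)\log^{O(1)}n$ samples. This is optimal up to the logarithmic factors.
(ii) With $(k/\eps)2^{O((\log\log n)^3)}$ samples the code can be taken linear. Thus the random columns of the subsampled Hadamard transform can be replaced by one explicit list.
(iii) Explicit linear codes satisfy the lower restricted isometry inequality of order $k$ with constant $1-\delta$ at length $k^{3/2+o(1)}$, and with constant $(1-\delta)/t$ at length $k^{1+1/(2t)+o(1)}$, when $n$ is polynomial in $k$.
(iv) The lower inequality alone, together with random signs, gives the lower Johnson--Lindenstrauss inequality with exponentially small failure probability.
(v) Lower bounds on subspaces of dimension $O(k/\eps)$ suffice for relative error.
(vi) Least squares problems in $d$ variables are solved to any fixed relative error with $d^{3/2+o(1)}$ samples, when $n$ is polynomial in $d$.
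\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ standard} way to approximate a large matrix $A\in\R^{m\times n}$ by one of rank $k$ is to form $Y=A\Om$, for a sampling matrix $\Om$ with $\ell\ll n$ columns, and to project $A$ onto the range of $Y$ \cite{hmt}. A Gaussian $\Om$ achieves relative error $1+\eps$ with $\ell=O(k/\eps)$, but it is costly to generate and to apply. The subsampled randomized Hadamard transform (SRHT) is faster \cite{tropp}. It uses random signs and a random choice of columns.

Ubaru, Mazumdar and Saad \cite{ums}, following Ailon and Liberty \cite{al}, proposed to let an error correcting code choose the columns. Their aim was an almost deterministic sampling matrix with a number of samples linear in $k$. In their analysis the codewords are assigned to the rows at random. For fast multiplication they recommend a fixed assignment, and their comparison table counts only $n$ random numbers for the dual BCH type of sketch. The sampling matrix is then
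\begin{equation}\label{eq:om}
\Om=D\Phi ,
\end{equation}
where $\Phi$ is a fixed code matrix and $D$ is a diagonal matrix of independent random signs.

A well known obstacle stands in the way of \eqref{eq:om}. Coordinate subspaces are invariant under $D$. Hence, if $\Om$ is a subspace embedding for dimension $k$, then $\Phi^\top$ has the restricted isometry property (RIP) of order $k$. Krahmer and Ward \cite{kw} proved a converse. Explicit RIP matrices based on coherence need $\ell\gtrsim k^2$ \cite{devore}. Bourgain et al.\ \cite{bdfkk} lowered the exponent by a very small constant, in a narrow range of $n$. This is the \emph{square-root bottleneck}. Recent work obtains optimal subspace embeddings from a second round of signs with random columns \cite{yang}, or from random sparsity patterns \cite{heidary}, but it does not apply to \eqref{eq:om}. For dual BCH codes with a fixed assignment the obstacle is real: they need $\Omega(k^2)$ samples (Proposition~\ref{prop:bch}).

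\subsection*{Our Contribution}

We construct explicit matrices $\Phi$ for which \eqref{eq:om} gives $(1+\eps)$ optimal rank-$k$ approximations with $\ell=(k/\eps)\log^{O(1)}n$ (Theorem~\ref{thm:main}). To our knowledge, no bound substantially below $k^2$ was known for any explicit $\Phi$. The proof has three parts.

First, we pass the square-root bottleneck for the \emph{lower} half of the RIP. For all $t$, $K$ and $\delta$ we give an explicit binary linear code with
\begin{equation}\label{eq:intro}
\|\Phi^\top x\|_2^2\ \ge\ \frac{1-\delta}{t}\Big(\|x\|_2^2-\frac{\|x\|_1^2}{K}\Big)\quad\text{for all }x,
\qquad
\ell\le K^{1+\frac1{2t}}\,2^{O(\log^3((\log n)/\delta))}.
\end{equation}
A nonlinear variant loses only powers of $\log n$ (Theorem~\ref{thm:codes}). This is the restricted eigenvalue inequality, known for Gaussian matrices from \cite{rwy}.

Second, we prove a one-sided Krahmer--Ward theorem, which assumes no upper bound on $\Phi$ (Theorem~\ref{thm:kw}). It shows that $\Om$ is a subspace injection. Cama\~no et al.\ \cite{cemt} showed that injections give constant factor approximations. Townsend and Wang \cite{tw} showed that injectivity at the target rank does not give relative error.

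Third, we show that injectivity at dimension $O(k/\eps)$ does give relative error, for any fixed injection constant (Lemma~\ref{lem:rel}).

The construction has several antecedents. Expanders give explicit matrices of nearly linear size that preserve the $\ell_1$ norm of sparse vectors \cite{bgiks}, but passing to the $\ell_2$ norm loses a power of $k$. Extractors and expanders were combined with small incoherent matrices in \cite{indyk,glr}. Cheraghchi and Indyk \cite{ci} used linear condensers to choose Hadamard samples, with an $\ell_1$ guarantee. Our hash maps are those of Trevisan \cite{trevisan}, as improved in \cite{rrv}.

We do not prove the upper half of the RIP. The logarithmic factors are large, and we make no claim about performance at practical sizes.

\paragraph*{Outline}
Section~\ref{sec:prelim} collects definitions and cited facts. Section~\ref{sec:con} constructs the codes. Sections~\ref{sec:alg} and~\ref{sec:cost} give the algorithm and its cost, and Section~\ref{sec:an} proves the main results. Section~\ref{sec:ls} treats regression. Section~\ref{sec:choice} gives lower bounds and compares the classes of sampling matrices.

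\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Definitions}

We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The singular values of $A$ are $\sigma_1\ge\sigma_2\ge\cdots$, and $A_k$ is its SVD truncated to rank $k$. The symbol $\log$ means $\log_2$. After padding the input with zeros we may assume $n=2^r$ with $r\ge2$, and we index coordinates by $\F_2^r$. \emph{Explicit} means computable deterministically in time polynomial in $n$. All implied constants are absolute.

\begin{definition}[Lower isometry]
Let $0<\alpha\le1$ and let $K\ge1$ be an integer. A matrix $\Phi\in\R^{n\times\ell}$ with rows of unit norm is an $(\alpha,K)$-lower isometry if
\[
\|\Phi^\top x\|_2^2\ge\alpha\big(\|x\|_2^2-\|x\|_1^2/K\big)\qquad\text{for all }x\in\R^n .
\]
\end{definition}

For a $k$-sparse vector the right side is at least $\alpha(1-k/K)\|x\|_2^2$. The property is preserved when $\alpha$ is decreased.

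\begin{definition}[Subspace injection]
A random matrix $\Om\in\R^{n\times\ell}$ is a $(d,\alpha,\eta)$-injection if, for each fixed subspace of dimension at most $d$, with probability at least $1-\eta$ every $z$ in the subspace satisfies $\|\Om^\top z\|_2^2\ge\alpha\|z\|_2^2$.
\end{definition}

\subsection{Error Correcting Codes}

A binary code $c:\F_2^r\to\F_2^\ell$ has the \emph{code matrix} $\Phi_{is}=\ell^{-1/2}(-1)^{c(i)_s}$. If $c$ is linear, each column of $\Phi$ is a scaled column of the $n\times n$ Walsh--Hadamard matrix.

We use the following code of small bias \cite{aghp}. Let $q\ge2$ be a power of two. For $i\in\F_2^r$ put $f_i(u)=\sum_{p=1}^r i_pu^{p-1}$ and
\[
C_{r,q}(i)_{(u,v)}=\Tr\big(vf_i(u)\big),\qquad (u,v)\in\F_q^2 ,
\]
where $\Tr$ is the trace to $\F_2$. This is a linear code of length $q^2$. The average of $(-1)^{C_{r,q}(i)_s}$ over $s$ is the fraction of $u\in\F_q$ with $f_i(u)=0$. Therefore
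\begin{equation}\label{eq:bias}
0\le \E_s(-1)^{C_{r,q}(i)_s}\le r/q\qquad(i\ne0).
\end{equation}

\subsection{Designs, Dispersers and a Tail Bound}

\begin{fact}[Weak designs \cite{rrv}; see also \cite{dpvr}]\label{f:design}
For all $a,b\ge1$ there are sets $I_1,\dots,I_b\subseteq\{1,\dots,\rho\}$ of size $a$, with $\rho=O(a^2\log 2b)$, such that $\sum_{j'<j}2^{|I_j\cap I_{j'}|}\le b$ for every $j$. They can be found in time polynomial in $b$ and $\rho$.
\end{fact}

\begin{fact}[Dispersers \cite{tuz}]\label{f:disp}
There is a constant $c$ such that for all $0\le j\le r$ there is an explicit map $\Gamma:\F_2^r\times[\Delta]\to[M]$, with $\Delta\le r^c$ and $M\ge 2^j/r^c$, for which $|\Gamma(S\times[\Delta])|\ge M/2$ whenever $|S|=2^j$.
\end{fact}

Put $P=\lceil 2r^{2c}\rceil$. In Fact~\ref{f:disp} we must have $M\le2\Delta2^j\le 2^jP$. Moreover, on every set of size $2^j$, one of the at most $P$ maps $\Gamma(\cdot,y)$ takes at least $M/(2\Delta)\ge2^j/P$ distinct values.

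\begin{fact}[Hoeffding's inequality in Euclidean space \cite{pinelis}]\label{f:tail}
For fixed vectors $a_i$, not all zero, and independent random signs $\varepsilon_i$,
\[
\Pr\Big[\big\|\textstyle\sum_i\varepsilon_ia_i\big\|_2\ge u\Big]\le2\exp\Big(-u^2\big/\,2\sum_i\|a_i\|_2^2\Big).
\]
\end{fact}

\section{Construction of the Code Matrices}\label{sec:con}

\subsection{Blocks}

Let $h:\F_2^r\to\F_2^b$ be a map, and call its fibers \emph{buckets}. Let $g:\F_2^r\to\F_2^r$ be injective on each bucket, and let $L=2^bq^2$. The associated \emph{block} is the $n\times L$ code matrix
\[
B_{i,(z,s)}=L^{-1/2}(-1)^{\langle z,h(i)\rangle+C_{r,q}(g(i))_s},\qquad z\in\F_2^b,\ s\in\F_q^2 .
\]
Summing over $z$ and using \eqref{eq:bias} gives
\begin{equation}\label{eq:gram}
BB^\top=I+E,\qquad E_{ii}=0,\qquad |E_{ii'}|\le\mu\,\mathbf 1[h(i)=h(i')],\qquad \mu=\frac rq=r\sqrt{2^b/L}.
\end{equation}
Each of our matrices has the form $\Phi=N^{-1/2}[B_1,\dots,B_N]$, with blocks of a common length $L$. It is again a code matrix, and $\|\Phi^\top x\|_2^2$ is the average of $\|B_j^\top x\|_2^2$. If $K\ge n$, or if the length below would exceed $n$, we use the orthogonal Hadamard matrix instead.

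\subsection{Linear Hash Maps}\label{sec:hash}

Given $b\ge1$ and $0<\delta_0<1$, put $\beta=(\delta_0/3b)^2$ and $r'=r+b+\lceil\log(1/\beta)\rceil$. Let $q_0$ be the least power of two with $q_0\ge r'/\beta$. Index the coordinates of $C_0=C_{r',q_0}$ by $\{0,1\}^a$, where $a=2\log q_0$. Using the sets of Fact~\ref{f:design}, define for each $y\in\{0,1\}^\rho$ the linear map
\[
h_y:\F_2^{r'}\to\F_2^b,\qquad h_y(i)_j=C_0(i)_{y|I_j}.
\]
Here $\rho=O(\log^3(rb/\delta_0))$. We restrict these maps to the coordinate subspace $\F_2^r$.

\subsection{The Linear Code}

The parameters are integers $K,t\ge1$ and a number $0<\delta\le1/2$. Put
\[
K_0=\frac{4K}{\delta},\qquad w=\Big\lceil\frac{\log K_0}{4t}\Big\rceil,\qquad t_0=\Big\lceil\frac{\log K_0}{4w}\Big\rceil\le t,\qquad b_\tau=2w(2\tau-1)\quad(1\le\tau\le t_0).
\]
Let $\delta_0=\delta/8$ and $\Lambda=18b_{t_0}^2/\delta_0^2$. Let $L$ be the least power of four with
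\begin{equation}\label{eq:L}
L\ge(12\,t_0\Lambda r)^2\,4^wK_0 .
\end{equation}
Since $2^{b_\tau}\le 2^{4w(t_0-1)}4^w<4^wK_0$, the number $q_\tau=\sqrt{L/2^{b_\tau}}$ is a power of two and is at least $12\Lambda r$.

For each \emph{level} $\tau$, take the maps $h_y$ with parameters $b_\tau$ and $\delta_0$. Pad the seeds with unused bits so that all levels have the same number of maps. The matrix $\Phi_{\rm lin}$ has one block for each pair $(\tau,y)$, with $q=q_\tau$ and $g$ the identity. Its code is linear.

\subsection{The Nonlinear Code}

Put $J=r+1$, and let $L$ be the least power of four with $L\ge128r^2JP^3K$. For each $0\le j\le r$ with $2^j<4K$, let $b$ be the even integer with $2^jP\le2^b<4\cdot2^jP$. Regard the maps $\Gamma(\cdot,y)$ of Fact~\ref{f:disp} as maps into $\F_2^b$. The matrix $\Phi_{\rm dis}$ has one block for each pair $(j,y)$. In that block $q=\sqrt{L/2^b}$, and $g(i)$ is the binary expansion of the position of $i$ in its bucket, counted from zero. There are at most $JP$ blocks.

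\subsection{Intuition}

Coherence bounds the interference between two coordinates by $\mu$. In a single incoherent code, a coordinate interferes with all the large entries of $x$, and this costs a quadratic length. Suppose instead that $x$ has $M$ entries of size about $M^{-1/2}$, and that $h$ sends them to different buckets. Each coordinate then interferes with only one of them, by at most $\mu M^{-1/2}$. To make this less than $K^{-1/2}$, an inner code of length about $K/M$ is enough. With $M$ buckets the total length is about $K$, whatever $M$ is.

We know neither $M$ nor a good map $h$ in advance, so we include a block for each choice. Unsuitable blocks contribute nonnegative terms. They are harmless for a lower bound, although they prevent us from proving an upper bound.

\section{Algorithm}\label{sec:alg}

The algorithm is the usual two-pass method \cite{hmt,ums}. Its input is $A\in\R^{m\times n}$ and a target rank $k$.
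\begin{enumerate}
\item Draw the signs $D$ and form $Y=AD\Phi$.
\item Compute an orthonormal basis $Q$ of $\range(Y)$.
\item Form $W=Q^\top A$ and return $\hat A_k=QW_k$.
\end{enumerate}

\section{Computational Cost}\label{sec:cost}

The columns of $\Phi_{\rm lin}$ are Hadamard columns. The trimmed Hadamard transform of \cite{al} therefore computes $Y$ in $O(mn\log\ell)$ operations, as for the SRHT.

In a block of $\Phi_{\rm dis}$, a bucket with $\nu$ points uses only $\lceil\log\nu\rceil$ bits of $g$. One Hadamard transform of size less than $2\nu$ gives all $q^2$ signed sums over that bucket. Then $q^2$ transforms of size $2^b$ combine the buckets. Thus $Y$ costs $mn\log^{O(1)}n$ operations. Steps 2 and 3 are the same for every sampling matrix.

\section{Analysis}\label{sec:an}

\subsection{Setup}

The first lemma bounds the action of a block from below, using any part of $x$ that is well distributed among the buckets.

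\begin{lemma}[One block]\label{lem:block}
Let $x,u\in\R^n$, with each $u_i$ between $0$ and $x_i$. If $\sum_{i\in F}|u_i|\le\lambda$ for every bucket $F$, then
\[
\|B^\top x\|_2^2\ge\|u\|_2^2-2\mu\lambda\|x\|_1 .
\]
\end{lemma}
\begin{IEEEproof}
Expanding $\|B^\top(x-u)\|_2^2\ge0$ gives $\|B^\top x\|_2^2\ge(2x-u)^\top(I+E)u$. We have $(2x-u)^\top u\ge\|u\|_2^2$ and $\|2x-u\|_1\le2\|x\|_1$. By \eqref{eq:gram}, $\|Eu\|_\infty\le\mu\lambda$.
\end{IEEEproof}

The second lemma shows that the maps of Section~\ref{sec:hash} distribute sets of every size. Its first step is the hybrid argument of \cite{trevisan,rrv}. Its second step uses linearity to pass to small sets.

\begin{lemma}[Bucket loads]\label{lem:hash}
Let $S\subseteq\F_2^r$ and $\Lambda\ge18b^2/\delta_0^2$. Call $i\in S$ \emph{crowded} for $y$ if its bucket under $h_y$ contains more than $\Lambda(1+|S|2^{-b})$ points of $S$. On average over $y$, at most $\delta_0|S|$ points are crowded.
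\end{lemma}
\begin{IEEEproof}
Let $p$ be a probability vector on $\F_2^{r'}$. Write $\Delta_y(p)$ for the $\ell_1$ distance between its image under $h_y$ and the uniform distribution on $\F_2^b$. We first show that
\begin{equation}\label{eq:ext}
\E_y\Delta_y(p)\le b\big(2^{b/2}\|p\|_2+\sqrt\beta\big).
\end{equation}
Replacing the output bits by uniform bits one at a time gives
\[
\Delta_y(p)\le\sum_{j=1}^b\ \sum_{z\in\F_2^{j-1}}\Big|\sum_{i:\,h_y(i)_{<j}=z}p_i(-1)^{h_y(i)_j}\Big| .
\]
Fix $j$ and the bits of $y$ outside $I_j$, and let $s=y|I_j$ vary. By Fact~\ref{f:design}, the bits $h_y(i)_{<j}$ are always read from one fixed set of at most $b$ coordinates of $C_0(i)$. The values of these coordinates partition $\F_2^{r'}$ into at most $2^b$ classes $F$. For each $s$, the string $h_y(i)_{<j}$ is constant on each class. By Cauchy--Schwarz and \eqref{eq:bias}, the average of the $j$th term is at most
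\[
\sum_F\E_s\Big|\sum_{i\in F}p_i(-1)^{C_0(i)_s}\Big|
\le\sum_F\Big(\sum_{i\in F}p_i^2+\beta\,p(F)^2\Big)^{1/2}
\le2^{b/2}\|p\|_2+\sqrt\beta .
\]
This proves \eqref{eq:ext}.

Assume that $S$ is nonempty and put $N=\lceil2^b/(\beta|S|)\rceil$. For $\xi_1,\dots,\xi_N\in\F_2^{r'}$, let $p$ be the law of $i+\xi_\nu$, where $i\in S$ and $\nu\le N$ are independent and uniform. For independent uniform $\xi_\nu$, the mean of $\|p\|_2^2$ is at most $1/(N|S|)+2^{-r'}\le2\beta2^{-b}$. Fix translates that achieve this bound. Then \eqref{eq:ext} gives $\E_y\Delta_y(p)\le3b\sqrt\beta=\delta_0$.

Note that $2N|S|2^{-b}\le2/\beta+2|S|2^{-b}\le\Lambda(1+|S|2^{-b})$. If $i$ is crowded, linearity of $h_y$ shows that the bucket of each $i+\xi_\nu$ has $p$-mass greater than $2\cdot2^{-b}$. A bucket $F$ of this kind satisfies $p(F)\le2(p(F)-2^{-b})$, so their total mass is at most $\Delta_y(p)$. Hence the fraction of crowded points is at most $\Delta_y(p)$.
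\end{IEEEproof}

\subsection{Code Matrices and the Lower Isometry Property}

\begin{theorem}[Explicit lower isometries]\label{thm:codes}
Let $n=2^r$ and $K\ge1$.
\begin{enumerate}
\item For every $t\ge1$ and $0<\delta\le1/2$, the matrix $\Phi_{\rm lin}$ is a $((1-\delta)/t,K)$-lower isometry, and
\[
\ell\le K^{1+1/(2t)}\,2^{O(\log^3(r/\delta))}.
\]
Distinct rows have inner product at most $\delta^2$ in absolute value.
\item The matrix $\Phi_{\rm dis}$ is an $(r^{-O(1)},K)$-lower isometry, and $\ell\le Kr^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof - Linear code]
The case of the Hadamard matrix is immediate, so assume $K<n$. Then $t_0$ and $b_{t_0}$ are $O(r+\log(1/\delta))$, and $4^w\le4K_0^{1/(2t)}$. The bound on $\ell=t_02^\rho L$ follows. Each block has $\mu\le1/(12\Lambda)\le\delta^2$, which bounds the inner products.

Let $\|x\|_2=1$. For $j\ge0$ put $S_j=\{i:2^{-j-1}<|x_i|\le2^{-j}\}$, so that $|S_j|\le4^{j+1}$. Assign to level $\tau$ the classes with $2w(\tau-1)\le j<2w\tau$. For the block $(\tau,y)$, let $u^{\tau,y}$ be the restriction of $x$ to those points of these classes that are not crowded within their own class. In each bucket, the $\ell_1$ norm of $u^{\tau,y}$ is at most
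\[
\sum_{j=2w(\tau-1)}^{2w\tau-1}2^{-j}\Lambda\big(1+4^{j+1}2^{-b_\tau}\big)
\le\Lambda\big(2\cdot2^{-2w(\tau-1)}+4\cdot2^{2w\tau-b_\tau}\big)
=6\Lambda\,2^{w-b_\tau/2}=:\lambda .
\]
By \eqref{eq:gram} and \eqref{eq:L},
\[
2\mu\lambda=\frac{12\Lambda r2^w}{\sqrt L}\le\frac1{t_0\sqrt{K_0}} .
\]

By Lemma~\ref{lem:hash}, the crowded points of $S_j$ carry, on average over $y$, a squared norm of at most $\delta_0|S_j|4^{-j}\le(\delta/2)\|x_{S_j}\|_2^2$. The entries assigned to no level have size at most $2^{-2wt_0}\le K_0^{-1/2}$, so their squared norm is at most $K_0^{-1/2}\|x\|_1$. Lemma~\ref{lem:block} now gives
\[
t_0\|\Phi^\top x\|_2^2\ \ge\ \sum_{\tau}\E_y\|u^{\tau,y}\|_2^2-\frac{\|x\|_1}{\sqrt{K_0}}\ \ge\ 1-\frac\delta2-\sqrt{\frac\delta K}\,\|x\|_1 .
\]
Finally, $\sqrt{\delta/K}\,\|x\|_1\le\delta/2+\|x\|_1^2/(2K)$. Since $\delta\le1/2$, the right side above is at least $(1-\delta)(1-\|x\|_1^2/K)$. The claim follows because $t_0\le t$.
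\end{IEEEproof}

\begin{IEEEproof}[Proof - Nonlinear code]
The length is at most $JPL=Kr^{O(1)}$. Let $\|x\|_2=1$. We may assume $\|x\|_1\le\sqrt K$, since otherwise there is nothing to prove. Let $x_1^*\ge x_2^*\ge\cdots$ be the magnitudes of the entries of $x$. Then $\sum_{s\ge4K}(x_s^*)^2\le\|x\|_1^2/(4K)\le1/4$. Grouping the other indices dyadically, we find $j\le r$ with $2^j<4K$ and
\[
x^*_{2^j}\ge\lambda:=(2^{j+1}J)^{-1/2}.
\]
One of the maps for this $j$ takes at least $2^j/P$ values on the positions of the $2^j$ largest entries. Choose one of these positions in each bucket that they meet. Put $u_i=\lambda\,\mathrm{sign}(x_i)$ at the chosen positions and $u_i=0$ elsewhere. For the corresponding block, $\mu\le2r\sqrt{2^jP/L}$, and Lemma~\ref{lem:block} gives
\[
\|B^\top x\|_2^2\ge\frac1{2JP}-4r\sqrt{\frac{PK}{2JL}}\ge\frac1{4JP}.
\]
There are at most $JP$ blocks, so we may take $\alpha=1/(2JP)^2$.
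\end{IEEEproof}

In particular, with $t=1$ and $K=\lceil k/\delta\rceil$, every $k$-sparse vector satisfies $\|\Phi_{\rm lin}^\top x\|_2\ge(1-\delta)\|x\|_2$. The length is $k^{3/2}2^{O(\log^3(r/\delta))}$.

\subsection{Random Signs and Subspace Injection}

The proof of Krahmer and Ward \cite{kw} controls cross terms with both halves of the RIP, so we cannot use it. We use an entropy argument in the spirit of Marton's method \cite{marton}. Conditioned on any event that is not too rare, $Dv$ is a sum of orthogonal martingale differences of small $\ell_1$ norm. The lower isometry inequality applies to each of them.

\begin{theorem}[One-sided Johnson--Lindenstrauss inequality]\label{thm:kw}
Let $\Phi$ be an $(\alpha,K)$-lower isometry. For every unit vector $v$ and every $s>0$,
\[
\Pr\Big[\|\Phi^\top Dv\|_2^2<\alpha\Big(1-\frac{2+4s}K\Big)\Big]\le e^{-s}.
\]
\end{theorem}
\begin{IEEEproof}
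Suppose that the event has probability greater than $e^{-s}$. Number the coordinates $1,\dots,n$. For the rest of the proof, let the diagonal $\varepsilon$ of $D$ be uniformly distributed on the event. Its entropy exceeds $n\ln2-s$.

Put $\theta_i=\E[\varepsilon_i\mid\varepsilon_{<i}]$. A sign with mean $\theta$ has entropy at most $\ln2-\theta^2/2$. The chain rule therefore gives
\begin{equation}\label{eq:ent}
\sum_i\E\theta_i^2\le2s .
\end{equation}

Define $\Delta_0=\E\varepsilon$ and $\Delta_j=\E[\varepsilon\mid\varepsilon_{\le j}]-\E[\varepsilon\mid\varepsilon_{<j}]$ for $1\le j\le n$. Let $x_j$ be the entrywise product of $v$ and $\Delta_j$. Then $Dv=\sum_jx_j$, and orthogonality of martingale differences gives
\begin{equation}\label{eq:orth}
\sum_j\E\|x_j\|_2^2=1,\qquad \sum_j\E\|\Phi^\top x_j\|_2^2=\E\|\Phi^\top Dv\|_2^2 .
\end{equation}
The coordinates $\Delta_{j,i}$ vanish for $i<j$. By Cauchy--Schwarz,
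\[
\|x_j\|_1^2\le2v_j^2\Delta_{j,j}^2+2\sum_{i>j}\Delta_{j,i}^2 ,
\]
where the first term is absent for $j=0$. Now $\E\Delta_{j,j}^2\le1$. Also $\theta_i=\sum_{j<i}\Delta_{j,i}$, so $\sum_{j<i}\E\Delta_{j,i}^2=\E\theta_i^2$. With \eqref{eq:ent}, this yields $\sum_j\E\|x_j\|_1^2\le2+4s$.

Apply the lower isometry inequality to each $x_j$ and use \eqref{eq:orth}. We obtain $\E\|\Phi^\top Dv\|_2^2\ge\alpha(1-(2+4s)/K)$. This contradicts the definition of the event.
\end{IEEEproof}

\begin{corollary}\label{cor:inj}
Let $\Phi$ be an $(\alpha,K)$-lower isometry, and let $0<\theta<1/2$ and $0<\eta<1$. Put $s=d\ln(3\sqrt{n/\alpha}/\theta)+\ln(1/\eta)$. If $K\ge(2+4s)/\theta$, then $D\Phi$ is a $(d,(1-2\theta)^2\alpha,\eta)$-injection.
\end{corollary}
\begin{IEEEproof}
The unit sphere of the subspace has a net of radius $\theta\sqrt{\alpha/n}$ with at most $(3\sqrt{n/\alpha}/\theta)^d$ points. By Theorem~\ref{thm:kw}, with probability at least $1-\eta$ every net point $v$ has $\|\Om^\top v\|_2\ge(1-\theta)\sqrt\alpha$. Since $\|\Om\|_2\le\|\Om\|_F=\sqrt n$, passing to the whole sphere loses at most $\theta\sqrt\alpha$.
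\end{IEEEproof}

\subsection{From Injection to Relative Error}

The usual proof of relative error needs an approximate matrix multiplication property, which we do not have. The next lemma replaces it, and holds for any sampling distribution. It uses Maurey's empirical method \cite{pisier} to move a bad vector into a small subspace that is independent of $\Om$.

\begin{lemma}\label{lem:rel}
Let $p\ge0$ and $s\ge1$ be integers, and let $\Om$ be a $(p+s,\alpha,\eta)$-injection. Put $T=A-A_p$, and let $Q$ be an orthonormal basis of $\range(A\Om)$. With probability at least $1-2\eta$,
\[
\|A-QQ^\top A\|_2^2\le\sigma_{p+1}^2+\frac{4\|T\Om\|_F^2}{\alpha s}.
\]
\end{lemma}
\begin{IEEEproof}
We may assume that $p\le\operatorname{rank}A$. Let $V\in\R^{n\times p}$ hold the right singular vectors of $A_p$, so that $TV=0$. Put $H=\Om^\top T^\top$ and $\kappa^2=4\|H\|_F^2/(\alpha s)$. Call $\Om$ \emph{bad} if there are $c\in\R^p$ and $g\in\R^m$ with
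\[
\Om^\top Vc=Hg,\qquad\|c\|_2>\kappa\|g\|_2 .
\]

\emph{Step 1: $\Om$ is bad with probability at most $2\eta$.} Let $G$ be an $m\times s$ matrix of independent random signs, independent of $\Om$. Fix a bad $\Om$ with witnesses $c,g$, and put $\hat g=GG^\top g/s$. The vector $\hat g$ has mean $g$ and covariance
\[
\frac1s\big(\|g\|_2^2I+gg^\top-2\,\mathrm{diag}(g_i^2)\big)\preceq\frac2s\|g\|_2^2I .
\]
By Markov's inequality, with probability at least $1/2$ over $G$,
\[
\|H(g-\hat g)\|_2^2\le\frac4s\|H\|_F^2\|g\|_2^2<\alpha\|c\|_2^2 .
\]
The vector $z=Vc-T^\top\hat g$ satisfies $\|z\|_2\ge\|c\|_2$ and $\Om^\top z=H(g-\hat g)$. So the injection inequality fails on $\range[V,\,T^\top G]$. This subspace has dimension at most $p+s$ and is independent of $\Om$. Hence $\frac12\Pr[\Om\text{ is bad}]\le\eta$.

\emph{Step 2: the error when $\Om$ is not bad.} Taking $g=0$ shows that $\Om^\top V$ is injective. Let $\mathcal G=\{g:Hg\in\range(\Om^\top V)\}$. The subspace $H(\mathcal G^\perp)$ meets $\range(\Om^\top V)$ only in $0$. Therefore $\Om^\top V$ has a left inverse $X^\top$ that vanishes on $H(\mathcal G^\perp)$. For $g\in\mathcal G$, the vector $c=X^\top Hg$ solves $\Om^\top Vc=Hg$, so $\|c\|_2\le\kappa\|g\|_2$. It follows that
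\[
V^\top\Om X=I,\qquad\|T\Om X\|_2=\|X^\top H\|_2\le\kappa .
\]
The matrix $Z=A\Om XV^\top$ has its columns in $\range(Q)$, and $A-Z=T-T\Om XV^\top$. The two terms on the right have orthogonal row spaces. Thus
\[
\|A-QQ^\top A\|_2^2\le\|A-Z\|_2^2\le\sigma_{p+1}^2+\kappa^2 .
\]
\end{IEEEproof}

\subsection{Error Bounds}

\begin{theorem}[Error bounds for explicit code matrices]\label{thm:main}
Let $k\ge1$, $0<\eps\le1$ and $0<\eta<1$. There is an explicit code matrix $\Phi$ of length
\[
\ell\le\frac k\eps\,\log\frac2\eta\,\cdot\log^{O(1)}n
\]
such that, for every $A\in\R^{m\times n}$, the following bounds hold together with probability at least $1-\eta$ over $D$.
\begin{enumerate}
\item Frobenius norm: \ $\|A-\hat A_k\|_F^2\le(1+\eps)\|A-A_k\|_F^2$.
\item Spectral norm: \ $\|A-\hat A_k\|_2^2\le\sigma_{k+1}^2+\frac\eps k\|A-A_k\|_F^2$.
\item Singular values: \ $\sigma_j^2-\frac\eps k\|A-A_k\|_F^2\le\sigma_j(\hat A_k)^2\le\sigma_j^2$ for $j\le k$.
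\end{enumerate}
The same holds for an explicit \emph{linear} code of length $\ell\le\frac k\eps\log\frac2\eta\cdot2^{O((\log\log n)^3)}$.
\end{theorem}

\begin{IEEEproof}[Proof - Range error]
Take either $\Phi_{\rm dis}$, or $\Phi_{\rm lin}$ with $t=r$ and $\delta=1/2$. By Theorem~\ref{thm:codes}, each is an $(\alpha,K)$-lower isometry with $\alpha=r^{-O(1)}$ independent of $K$. Put
\[
p=k+\lceil2k/\eps\rceil,\qquad s=\Big\lceil\frac{64k\ln(6/\eta)}{\alpha\eps}\Big\rceil .
\]
By Corollary~\ref{cor:inj} with $\theta=1/4$, the matrix $\Om=D\Phi$ is a $(p+s,\alpha/4,\eta/3)$-injection for some
\[
K=O\Big(\frac k{\alpha\eps}\log\frac2\eta\,\log\frac n\alpha\Big).
\]
The stated lengths follow from Theorem~\ref{thm:codes}. For the linear code we use $K^{1/(2r)}\le\sqrt2$ when $K<n$, and $\ell=n\le K$ otherwise.

Let $T=A-A_p$, and let $\phi_i^\top$ be the rows of $\Phi$. Then $T\Om=\sum_i\varepsilon_i(Te_i)\phi_i^\top$, and the squared Frobenius norms of the summands add up to $\|T\|_F^2$. By Fact~\ref{f:tail}, with probability at least $1-\eta/3$,
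\[
\|T\Om\|_F^2\le2\ln(6/\eta)\|A-A_k\|_F^2 .
\]
Also $\sigma_{p+1}^2\le\frac\eps{2k}\|A-A_k\|_F^2$. Lemma~\ref{lem:rel} now shows that, with probability at least $1-\eta$,
\begin{equation}\label{eq:range}
\|A-QQ^\top A\|_2^2\le\zeta:=\frac\eps k\|A-A_k\|_F^2 .
\end{equation}
\end{IEEEproof}

\begin{IEEEproof}[Proof - The three bounds]
Assume \eqref{eq:range}. Then $A^\top A-\zeta I\preceq W^\top W\preceq A^\top A$, and Weyl's inequality gives the third bound. The first follows from it, because
\[
\|A-\hat A_k\|_F^2=\|A\|_F^2-\sum_{j\le k}\sigma_j(W)^2\le\|A-A_k\|_F^2+k\zeta .
\]
For the second, write $A-\hat A_k=(A-QQ^\top A)+Q(W-W_k)$. The two terms have orthogonal column spaces, and their squared spectral norms are at most $\zeta$ and $\sigma_{k+1}^2$.
\end{IEEEproof}

\section{Least squares regression problem}\label{sec:ls}

In this section $A\in\R^{n\times d}$ and $b\in\R^n$. Let $\hat x$ minimize $\|Ax-b\|_2$, and let $x'$ minimize $\|\Om^\top(Ax-b)\|_2$. Here the value of the lower isometry constant matters.

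\begin{theorem}\label{thm:ls}
For $0<\eps\le1$ and every integer $1\le t\le r$, there is an explicit linear code of length $\ell\le d^{1+1/(2t)}2^{O(\log^3(r/\eps))}$ such that, for all $A$ and $b$, with probability at least $9/10$,
\[
\|Ax'-b\|_2\le(1+\eps)\sqrt t\,\|A\hat x-b\|_2 .
\]
\end{theorem}
\begin{IEEEproof}
Take $\Phi_{\rm lin}$ with $\delta=\eps/12$. Apply Corollary~\ref{cor:inj} to $\range[A,b]$ with $\theta=\delta$ and $\eta=1/20$. This requires $K=O(\eps^{-1}d\log(n/\eps))$, which gives the stated length. With probability at least $19/20$, every $z$ in this subspace has $\|\Om^\top z\|_2\ge(1-3\delta)\|z\|_2/\sqrt t$.

For a fixed unit vector $v$, the variable $\|\Om^\top v\|_2^2$ has mean $1$ and variance
\[
2\sum_{i\ne i'}\langle\phi_i,\phi_{i'}\rangle^2v_i^2v_{i'}^2\le2\delta^4 .
\]
By Chebyshev's inequality, $\|\Om^\top(A\hat x-b)\|_2\le(1+\delta)\|A\hat x-b\|_2$ except with probability $2\delta^2\le1/72$. On both events, the minimality of $x'$ bounds the ratio of the residuals by $\sqrt t\,(1+\delta)/(1-3\delta)\le(1+\eps)\sqrt t$.
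\end{IEEEproof}

\section{Choice of error correcting codes}\label{sec:choice}

\subsection{Codes with Large Dual Distance}

When the assignment of codewords is fixed, a large dual distance is not enough. The following example is a version of the Dirac comb. It does not concern the random assignment analyzed in \cite{ums}.

\begin{proposition}\label{prop:bch}
Let $\Phi$ be the code matrix of the dual of a narrow-sense binary BCH code of length $\ell=2^\nu-1$, with $\nu\ge3$ and designed distance at least $5$. There is a matrix $A$ of rank at most $2\sqrt{\ell+1}$ such that $QQ^\top A\ne A$ for every $D$.
\end{proposition}
\begin{IEEEproof}
The code contains the words $(\Tr(ax+a'x^3))_{x\ne0}$ for $a,a'\in\F_{2^\nu}$. The quadratic form $\Tr(x^3)$ is not linear. Its alternating bilinear form vanishes on some subspace $U$ of dimension $\lceil\nu/2\rceil$. On $U$ the form is linear, say $\Tr(x^3)=\Tr(a_0x)$. Let $U^\perp$ be the dual of $U$ under the trace pairing. For all $x$,
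\[
\sum_{a\in U^\perp}(-1)^{\Tr(ax)}=|U^\perp|\,\mathbf 1[x\in U]=\sum_{a\in U^\perp}(-1)^{\Tr((a+a_0)x+x^3)} .
\]
Thus $2|U^\perp|\le2\sqrt{\ell+1}$ distinct rows of $\Phi$ are linearly dependent. If $A$ is the coordinate projection onto these rows, then $AD\Phi$ has smaller rank than $A$.
\end{IEEEproof}

\subsection{The Number of Samples}

Lower bounds of order $k/\eps$ are familiar in sketching. For completeness we prove one for the present model.

\begin{proposition}\label{prop:lb}
Let $k<n$ and $\Phi\in\R^{n\times\ell}$. Suppose that for every $A$ the Frobenius bound of Theorem~\ref{thm:main} holds for at least one $D$. Then $\ell\ge\frac12\min(n,k/\eps)$.
\end{proposition}
\begin{IEEEproof}
Let $\pi_i$ be the diagonal entries of the orthogonal projector onto $\range(D\Phi)$. They do not depend on $D$. Let $S$ index the $k$ smallest, so that $\sum_{i\in S}\pi_i\le k\ell/n$. Let $A$ be diagonal, with entries $\lambda$ on $S$ and $1$ elsewhere, and let $\lambda\to\infty$.

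For a successful $D$, the output $Z=\hat A_k$ satisfies $\|A-Z\|_F^2\le(1+\eps)(n-k)$. So $Z_{SS}=\lambda I+O(1)$, and the other blocks of $Z$ are bounded. Since $Z$ has rank $k$, we get $Z_{S^cS^c}=Z_{S^cS}Z_{SS}^{-1}Z_{SS^c}=o(1)$. Hence $\|Z_{S^cS}\|_F^2\le\eps n+o(1)$.

For $i\in S$, the vector $y=A^{-1}Ze_i$ lies in $\range(D\Phi)$, so $y_i^2\le\pi_i\|y\|_2^2$. Since $y_S=e_i+o(1)$, we have $\pi_i>0$ and $\|y_{S^c}\|_2^2\ge1/\pi_i-1-o(1)$. Summing over $S$ gives $kn/\ell-k\le\eps n$, and the claim follows.
\end{IEEEproof}

\subsection{Summary of the Classes of Sampling Matrices}

Table~\ref{tab} compares the sampling matrices for a $(1+\eps)$ optimal rank-$k$ approximation with constant success probability.

\begin{table}[h]
\caption{Samples, cost of forming $A\Om$, and source of randomness}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Matrix class & $\ell$ & Runtime & Random part\\
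\hline
Gaussian \cite{hmt} & $O(k/\eps)$ & $O(mn\ell)$ & all entries\\
SRHT & $(k/\eps)\log^{O(1)}n$ & $O(mn\log\ell)$ & signs and columns\\
Small-bias code, through \cite{kw} & $k^2(\eps^{-1}\log n)^{O(1)}$ & $O(mn\log\ell)$ & signs\\
Dual BCH code, fixed assignment & $\Omega(k^2)$ & $O(mn\log\ell)$ & signs\\
$\Phi_{\rm lin}$ (Theorem~\ref{thm:main}) & $(k/\eps)2^{O((\log\log n)^3)}$ & $O(mn\log\ell)$ & signs\\
$\Phi_{\rm dis}$ (Theorem~\ref{thm:main}) & $(k/\eps)\log^{O(1)}n$ & $mn\log^{O(1)}n$ & signs\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

An explicit code and one diagonal of random signs give relative error low rank approximations with a nearly optimal number of samples. The reason is that low rank approximation needs only the lower half of the restricted isometry property, and explicit codes can provide that half far beyond the square-root bottleneck.

Three questions remain. We do not know whether a linear code can achieve the polylogarithmic overhead of $\Phi_{\rm dis}$ explicitly. We do not know whether the constant $1-\delta$ in \eqref{eq:intro} can be reached explicitly below length $K^{3/2}$, which would also improve Theorem~\ref{thm:ls}. Finally, the method gives no upper isometry inequality, so it leaves open the explicit construction of RIP matrices of nearly linear length.

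\end{document}
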